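# A ONE-PIECE GLOBALIZATION OF THE JOSEPHY-NEWTON METHOD FOR MONOTONE VARIATIONAL INEQUALITIES, AND THE ERROR BOUND THRESHOLD 1/3

Claude

*Autonomous unpublished manuscript*

We globalize the Josephy-Newton method for solvable variational inequalities whose mapping $F$ is monotone and continuously differentiable on $\Re^n$. The method has one acceptance test, uses no problem constants, and converges to a solution. Suppose that a Hölder error bound with exponent $q\in(0,1]$ holds near the limit, which need not be isolated. If $F'$ is locally Hölder continuous with exponent $p-1\in(0,1]$, residual $\varepsilon$ is reached after $O(\varepsilon^{-2(1-pq)/(3p-1)})$ affine subproblems when $pq<1$, and after $O(\log(1/\varepsilon))$ when $pq=1$. When $pq>1$, a suitable regularization exponent gives superlinear convergence. If $F''$ is locally Lipschitz, a variant with extra corrector steps, still using only $F$ and $F'$, converges superlinearly for every $q>1/3$ and needs $O(\varepsilon^{-(1-3q)/4}\log^3(1/\varepsilon))$ subproblems for $q\le1/3$. Among dimension-independent bounds for deterministic methods using $F$ and $F'$, these powers of $\varepsilon$ are optimal. In the same sense the threshold $1/3$ cannot be lowered, even for cubic polynomial mappings.

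KEY WORDS: Variational inequality, Josephy-Newton method, proximal point method, error bound, nonisolated solutions, complexity

## 1 INTRODUCTION

Let $C\subset\Re^n$ be closed and convex, and let $F:\Re^n\to\Re^n$. The variational inequality problem asks for $x\in C$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in C$. Equivalently,
$$0\in T(x),\qquad T=F+N_C,$$
where $N_C$ is the normal cone operator. Our standing assumptions are that $F$ is continuously differentiable and monotone on all of $\Re^n$, and that the solution set $X^*$ is nonempty.

The Josephy-Newton method [8] solves a sequence of affine variational inequalities obtained by linearizing $F$. Solodov and Svaiter [17] globalized it by searching for a proximal subproblem that the trial point solves to acceptable accuracy. Their iterates converge under the standing assumptions alone. Their superlinear rate, however, needs a second test and a positive definite Jacobian at the solution. They asked for a "one-piece" rule giving both properties and, more importantly, for fast convergence when solutions are not isolated.

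The usual substitute for isolatedness is an error bound near a solution $\bar x$:
$$\operatorname{dist}(x,X^*)\le\kappa\|v\|^q\qquad\text{for all } x \text{ near }\bar x\text{ and all } v\in T(x). \tag{1}$$
For $v\in T(x)$, the natural residual $\|x-P_C(x-F(x))\|$ is at most $\|v\|$, so an error bound in that residual implies (1). Smoothness of $F$ does not restrict $q$. For example, if $F\equiv(0,1)$ and $C=\{x\in\Re^2\mid x_2\ge|x_1|^{1+1/q}\}$, the best exponent is $q$.

For $q=1$, superlinear convergence was obtained by Fischer [4] and, for monotone equations, by Zhou and Toh [20]. Mordukhovich, Yuan, Zeng and Zhang [11] reached $q>1/2$ in convex composite minimization. Lee and Wright [9] extended that range to generalized equations and treated less smooth Jacobians, with a globalization for the optimization case. We know of no result of this kind for variational inequalities with $q\le1/2$.

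A separate line of work counts subproblems without assuming (1). It begins with Monteiro and Svaiter [10] and includes search-free [1] and backtracking [6] methods. Following [2], the papers [7, 18, 19] showed that $2/(3p-1)$ is the optimal exponent of $1/\varepsilon$ when the derivative of order $p-1$ is Lipschitz and available to the method. Convexity lets second-order minimization methods profit from a third derivative that they never evaluate [13, 3], and [3] includes fast rates under uniform convexity. An analogous gain for unconstrained monotone equations is studied in [21].

We give a globally convergent method whose rate adapts to (1). The table lists the number of affine subproblems, including those of rejected trials, needed to find $x$ and $v\in T(x)$ with $\|v\|\le\varepsilon$. Here $0<q\le1$, and $s$ is the only numerical parameter of the method.

| | $F'$ locally $(p-1)$-Hölder, $1<p\le2$ (basic variant) | $F''$ locally Lipschitz, $p=3$ (full variant) |
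|---|---|---|
| $pq<1$ | $O(\varepsilon^{-2(1-pq)/(3p-1)})$ | $O(\varepsilon^{-(1-3q)/4}\log^3(1/\varepsilon))$ |
| $pq=1$ | $O(\log(1/\varepsilon))$ | $O(\log^3(1/\varepsilon))$ |
| $pq>1$, $s=1-1/p$ | $O(\log\log(1/\varepsilon))$ | $O(\log\log(1/\varepsilon))$ |

Thus, for smooth monotone mappings, superlinear convergence extends from $q>1/2$ to $q>1/3$ without evaluating $F''$. Section 5 shows that deterministic methods using $F$ and $F'$ can improve neither the powers of $\varepsilon$ nor the threshold, if their bounds are to be independent of $n$. Unlike [17], we backtrack in the proximal parameter and not along a fixed direction, so a rejected trial costs new subproblems.

Several ingredients are borrowed. The predictor, the relative part of the acceptance test and Lemma 3.1(a) come from the anchored framework of Jiang and Yoon [7]. Summable tolerances go back to Rockafellar [15], and restarting under growth conditions is well known [16, 14]. The two main new tools are a corrector that attains nearly third-order accuracy with a few affine subproblems (Proposition 2.2), and an accounting of rejected trials that needs neither bisection nor smoothness constants (Proposition 4.1).

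Norms are Euclidean or induced by the Euclidean norm, and $P_C$ is the projection onto $C$. We write
$$|a|_y=\langle F'(y)a,a\rangle^{1/2},\qquad \mathcal R(y,d)=F(y+d)-F(y)-F'(y)d .$$
By monotonicity, $|\cdot|_y$ is a seminorm. Affine subproblems are solved exactly.

## 2 NEWTON STEPS FOR A PROXIMAL SUBPROBLEM

Fix $u\in\Re^n$ and $\lambda>0$, and let $\hat y$ be the solution of
$$0\in\lambda T(y)+y-u. \tag{2}$$
By strong monotonicity,
$$v\in T(y),\quad e=\lambda v+y-u\quad\Longrightarrow\quad\|y-\hat y\|\le\|e\|. \tag{3}$$

Let $y^0\in\Re^n$ be a starting point, and put $h=\|y^0-\hat y\|$. A Josephy-Newton step for (2) with damping $\mu_i\ge0$ finds the unique $y^{i+1}$ such that
$$0\in\lambda F(y^i)+y^i-u+\big(\lambda F'(y^i)+(1+\mu_i)I\big)(y^{i+1}-y^i)+N_C(y^{i+1}). \tag{4}$$
Set
$$K=4+\lambda\|F'(y^0)\|,\qquad K_i=K^{2^{-i-1}} .$$
The *corrector of depth* $\ell\ge0$ performs $2\ell+1$ steps (4), with $\mu_i=K_i$ for $i<\ell$ and $\mu_i=0$ for $\ell\le i\le2\ell$. It returns
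$$y=y^{2\ell+1},\qquad e=\lambda\mathcal R(y^{2\ell},y-y^{2\ell}),\qquad v=(e+u-y)/\lambda .$$
The last step is undamped, so $v\in T(y)$.

Let $\delta_i=y^i-\hat y$. Comparing (2) with (4) and using the monotonicity of $N_C$, we get
$$(1+\mu_i)\|\delta_{i+1}\|^2+\lambda|\delta_{i+1}|_{y^i}^2\le\lambda\langle\mathcal R(y^i,-\delta_i),\delta_{i+1}\rangle+\mu_i\langle\delta_i,\delta_{i+1}\rangle. \tag{5}$$

Consider depth zero first. Let $\omega$ be a nondecreasing modulus of continuity of $F'$ on the ball of radius $h$ about $\hat y$. If $\lambda\omega(h)\le1$, then (5) gives $\|\delta_1\|\le h$, and therefore
$$\|e\|\le2\lambda\,\omega(2h)\,h. \tag{6}$$

For smooth $F$, this error is of order $\lambda h^2$. To do better, we use the fact that monotonicity controls all of $F''$ through the symmetric part of $F'$. The proof combines Glaeser's inequality [5] with the identity underlying Korn's inequality.

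**Lemma 2.1.** *Let $F''$ be $L$-Lipschitz on a convex set $U$ containing the unit ball about $y$, and let $\|F'(y)\|\le L/2$. Then, for $y+d\in U$ and $a\in\Re^n$,*
$$|a|_{y+d}\le|a|_y+\sqrt L\,\|d\|\|a\|, \tag{7}$$
$$|\langle\mathcal R(y,d),a\rangle|\le2\sqrt L\,\|d\|\,|d|_y\|a\|+\sqrt L\,\|d\|^2|a|_y+\tfrac L6\|d\|^3\|a\|. \tag{8}$$

*Proof.* Define
$$\Phi(b;a,a')=\tfrac12\big(\langle F''(y)[b,a],a'\rangle+\langle F''(y)[b,a'],a\rangle\big).$$
For $y+b\in U$, monotonicity and Taylor's formula give
$$0\le|a|_{y+b}^2\le|a|_y^2+\Phi(b;a,a)+\tfrac L2\|b\|^2\|a\|^2. \tag{9}$$
For a unit vector $a$, apply this to $\pm b$ with $\|b\|=\sqrt{2/L}\,|a|_y\le1$. If $|a|_y=0$, let $\|b\|\to0$ instead. By homogeneity, for all $a$ and $b$,
$$|\Phi(b;a,a)|\le\sqrt{2L}\,\|b\|\|a\|\,|a|_y. \tag{10}$$
Substituting (10) into (9) proves (7).

Unit vectors $a,a'$ satisfy $\|a+a'\|+\|a-a'\|\le2\sqrt2$. Polarization of (10) and rescaling therefore yield
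$$|\Phi(b;a,a')|\le\sqrt L\,\|b\|\big(|a|_y\|a'\|+\|a\|\,|a'|_y\big). \tag{11}$$
By the symmetry of second derivatives,
$$\langle F''(y)[d,d],a\rangle=2\Phi(d;d,a)-\Phi(a;d,d).$$
Now (8) follows from (10), (11) and $\|\mathcal R(y,d)-\frac12F''(y)[d,d]\|\le L\|d\|^3/6$. ∎

The first term in (8) is large when $|d|_y$ is large. The damped steps reduce this seminorm of the error while keeping its Euclidean norm under control. The undamped steps then converge quadratically.

**Proposition 2.2.** *Let $\ell\ge1$ and $A=(15\cdot5^\ell K_\ell)^3$. Suppose that $F''$ is $L$-Lipschitz and $\|F'\|\le L/2$ on the ball about $\hat y$ of radius $1+\min\{5^\ell h,(\lambda L)^{-1/2}\}$. If $A\lambda Lh^2\le1$, then the corrector of depth $\ell$ returns*
$$\|e\|\le A\lambda Lh^3 .$$
*For $\ell=\lceil\log_2\log_2K\rceil$, we have $K_\ell\le\sqrt2$ and $A=O(\log^7K)$.*

*Proof.* Put $\Lambda=\sqrt{\lambda L}$, $\theta=\Lambda h$ and $\chi=A^{1/3}\theta$. Then $\chi^2\le A\theta^2\le1$, so $5^\ell\theta\le1/15$. Define
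$$\alpha_i=\Lambda\|\delta_i\|,\qquad E_i=\Lambda\big(\|\delta_i\|^2+\lambda|\delta_i|^2_{y^i}\big)^{1/2},\qquad W_i=\Lambda\big(\|\delta_{i+1}\|^2+\lambda|\delta_{i+1}|^2_{y^i}\big)^{1/2}.$$
The induction below keeps $\alpha_i\le5^\ell\theta$, so Lemma 2.1 applies at every $y^i$.

Multiply (5) by $\Lambda^2$, and use (8) and $\alpha_i\le\min\{1,E_i\}$. This gives
$$W_i^2+\mu_i\alpha_{i+1}^2\le(3E_i+\mu_i)\alpha_i\alpha_{i+1}+\alpha_i^2W_i. \tag{12}$$
Once $\alpha_{i+1}\le5^\ell\theta$ is known, (7) also gives
$$E_{i+1}\le W_i+(\alpha_i+\alpha_{i+1})\alpha_{i+1}. \tag{13}$$

We first show that
$$\alpha_i\le5^i\theta,\qquad E_i\le5^iK_i\theta\qquad(0\le i\le\ell). \tag{14}$$
This holds for $i=0$ by the definition of $K$. Suppose it holds for some $i<\ell$. Then $\mu_i=K_i\ge\max\{1,E_i\}$. Since $\alpha_i^2W_i\le(W_i^2+\mu_i\alpha_i^2)/2$, inequality (12) implies
$$\tfrac12W_i^2+\mu_i(\alpha_{i+1}-2\alpha_i)^2\le\tfrac92\mu_i\alpha_i^2 .$$
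Hence $\alpha_{i+1}\le5\alpha_i$ and $W_i\le3K_{i+1}\alpha_i$. By (13) and $\alpha_i\le1/15$,
$$E_{i+1}\le3K_{i+1}\alpha_i+30\alpha_i^2\le5K_{i+1}\alpha_i .$$
This proves (14). In particular, $E_\ell\le\chi/15$.

Next let $i\ge\ell$ and $E_i\le1/12$. Since $\mu_i=0$ and $\alpha_{i+1}\le W_i$, inequality (12) gives
$$\alpha_{i+1}\le W_i\le4\alpha_iE_i\le\alpha_i .$$
By (13), $E_{i+1}\le12\alpha_iE_i\le12E_i^2$. Thus $12E_{\ell+1}\le144\alpha_\ell E_\ell\le\chi^2/K_\ell$, and by induction
$$(12E_{2\ell})^2\le(\chi^2/K_\ell)^{2^\ell}=\chi^{2^{\ell+1}}/\sqrt K. \tag{15}$$

Finally, the last step $d=y^{2\ell+1}-y^{2\ell}$ satisfies $\Lambda\|d\|\le2E_{2\ell}\le1$. By (7), $\sqrt\lambda\,|a|_{y^{2\ell}}\le2\sqrt K\|a\|$ for all $a$. Hence (8) and (15) yield
$$\Lambda\|e\|\le7\sqrt K(\Lambda\|d\|)^2\le\sqrt K(12E_{2\ell})^2\le\chi^3=A\theta^3 .$$
This is the asserted bound. The last statement follows from $3\log_25<7$. ∎

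## 3 GLOBALIZATION

The method proceeds in stages. Stage $j$ has a center $z^j$, and $\rho_j$ is the norm of a known element of $T(z^j)$. The stage ends when this residual has been halved. Each execution of Steps 2 and 3 is called a *trial*.

**Algorithm 1.** *Choose $s\ge0$, $x^0\in C$, and either the basic or the full variant. Set $z^0=x^0$, $\rho_0=\|F(x^0)\|$, $\lambda=\rho_0^{-s}$ and $j=0$. Stop as soon as some $\rho_j$ is zero.*

1. New stage. *Set $x:=z^j$, $w:=0$, $c:=0$.*

2. Prediction. *Set*
$$\tau=\frac{\lambda}{c+\lambda},\qquad u=\tau z^j+(1-\tau)x,\qquad y^0=u-\tau w .$$

3. Josephy-Newton trial. *Run the corrector of depth $0$ (basic variant), or the correctors of depths $0,1,\dots,\lceil\log_2\log_2K\rceil$ in turn, each from $y^0$ (full variant). Stop at, and accept, the first output $(y,v,e)$ with*
$$\|e\|\le\min\big\{\tfrac12\|y-y^0\|,\ \tau(j+1)^{-2}\big\}. \tag{16}$$
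*If there is none, reject the trial, halve $\lambda$, and go to Step 2.*

4. Update. *Set $x:=y$, $c:=c+\lambda$, and then $w:=cv$. If $\|v\|\le\rho_j/2$, set*
$$z^{j+1}=y,\qquad\rho_{j+1}=\|v\|,\qquad\lambda:=2\lambda(\rho_j/\rho_{j+1})^s,\qquad j:=j+1,$$
*and go to Step 1. Otherwise go to Step 2, first doubling $\lambda$ if the preceding trial was an accepted trial of this stage with the same $\lambda$.*

From now on we assume that the method does not stop, since otherwise it has found a solution. Let $R_j=\operatorname{dist}(z^j,X^*)$. For each trial, $\hat y$ and $h$ have the meaning given in Section 2.

Within a fixed stage, write $z=z^j$, and let the subscript $i$ refer to the $i$th accepted trial. The values $x_i,w_i,c_i$ are taken after the update, and $x_0=z$, $w_0=0$, $c_0=0$. Define
$$d_i=\|x_i-y^0_i\|/\tau_i,\qquad\tilde w_i=(u_i-x_i)/\tau_i .$$
The definitions and (16) give
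$$\|\tilde w_i-w_{i-1}\|=d_i,\qquad\|w_i-\tilde w_i\|=\|e_i\|/\tau_i\le d_i/2, \tag{17}$$
$$c_i(x_i-z)=c_{i-1}(x_{i-1}-z)-\lambda_i\tilde w_i. \tag{18}$$

**Lemma 3.1.** *In stage $j$ the following hold.*

*(a) $\|v_i\|\le2R_j/c_i$ and $\sum_id_i^2\le\frac43R_j^2$.*

*(b) Every trial, accepted or not, has $h\le\tau R_j$.*

*(c) $\|x_i-x^*\|\le\|z-x^*\|+(j+1)^{-2}$ for every $x^*\in X^*$.*

*Proof.* Let $V_i=\langle w_i,x_i-z\rangle+\frac12\|w_i\|^2$, so that $V_0=0$. From (18),
$$\frac{c_{i-1}}{\lambda_i}(x_i-x_{i-1})=z-x_i-\tilde w_i,\qquad\frac{c_i}{\lambda_i}(x_i-x_{i-1})=z-x_{i-1}-\tilde w_i .$$
For $i\ge2$, multiply $\langle v_i-v_{i-1},x_i-x_{i-1}\rangle\ge0$ by $c_{i-1}c_i/\lambda_i$. We obtain
$$\langle w_i,z-x_i-\tilde w_i\rangle\ge\langle w_{i-1},z-x_{i-1}-\tilde w_i\rangle .$$
For $i=1$ both sides vanish. Rearranging,
$$V_i\le V_{i-1}+\tfrac12\|w_i-\tilde w_i\|^2-\tfrac12\|w_{i-1}-\tilde w_i\|^2. \tag{19}$$
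By (17), $V_i\le-\frac38\sum_{l\le i}d_l^2$. On the other hand, $\langle w_i,x_i-x^*\rangle\ge0$ for every solution $x^*$, so
$$V_i\ge\tfrac12\|w_i\|^2-R_j\|w_i\|\ge-\tfrac12R_j^2. \tag{20}$$
These inequalities prove (a).

The derivations of (19) and (20) do not use (16). They therefore apply when the next point is the exact solution $\hat y$ of any trial, with $e=0$. This gives $-R_j^2/2\le-h^2/(2\tau^2)$, which is (b).

By (3), (16) and the nonexpansiveness of the resolvent,
$$\|x_i-x^*\|\le\tau_i\|z-x^*\|+(1-\tau_i)\|x_{i-1}-x^*\|+\tau_i(j+1)^{-2}.$$
Induction proves (c). ∎

Let $x^*$ be the solution nearest to $x^0$, let $D=R_0+2$, and let $\Omega$ be the ball of radius $27D$ about $x^*$. By Lemma 3.1, all centers and all points $\hat y$ lie within distance $D$ of $x^*$, and $h\le D$. Smoothness constants and the modulus $\omega$ will refer to $\Omega$.

Put $\Gamma_j=\max\{3,(j+1)^2R_j\}$. By (3), $\|y-y^0\|\ge h-\|e\|$. Together with Lemma 3.1(b), this shows that
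$$\|e\|\le h/\Gamma_j\quad\Longrightarrow\quad\text{(16) holds}. \tag{21}$$
In particular, by (6),
$$2\Gamma_j\lambda\,\omega(2h)\le1\quad\Longrightarrow\quad\text{the trial is accepted at depth }0. \tag{22}$$

**Theorem 3.2.** *Under the standing assumptions, for either variant and any $s\ge0$, every stage is finite and the whole sequence of accepted points converges to a solution $\bar x$.*

*Proof.* By (22) and $h\le R_j$, all sufficiently small values of $\lambda$ are accepted in stage $j$. An infinite stage would therefore contain infinitely many accepted trials with $\lambda$ bounded away from zero. Then $c_i\to\infty$, and Lemma 3.1(a) would end the stage. Hence every stage is finite, and $\rho_j\le2^{-j}\rho_0$.

The centers are bounded and the graph of $T$ is closed, so $\{z^j\}$ has an accumulation point $\bar x\in X^*$. Lemma 3.1(c) with $x^*=\bar x$, together with the summability of $(j+1)^{-2}$, gives the conclusion. ∎

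A rejected trial contributes nothing to $\sum d_i^2$. The next lemma shows that the two accepted trials covering the same interval of $c$ make up for it.

**Lemma 3.3.** *Suppose that a rejected trial is immediately followed by two accepted trials of the same stage, numbered $l-1$ and $l$. Then the rejected trial has*
$$h\le3\tau_l(d_{l-1}+d_l).$$

*Proof.* We have $\lambda_{l-1}=\lambda_l$. The rejected trial has parameter $2\lambda_l$ and $\tau=2\tau_l$. Let $u$ and $y^0=u-\tau w_{l-2}$ be its data, and put $m=(\tilde w_{l-1}+\tilde w_l)/2$. Applying (18) twice gives $x_l=u-\tau m$. Therefore
$$x_l-y^0=\tau(w_{l-2}-m),\qquad2\lambda_lv_l+x_l-u=\tau(w_l-m).$$
By (3), $h\le\tau(\|w_{l-2}-m\|+\|w_l-m\|)$.

By (17), the polygonal path $w_{l-2},\tilde w_{l-1},w_{l-1},\tilde w_l,w_l$ has length at most $\frac32(d_{l-1}+d_l)$. For each vertex, the sum of its distances to the two endpoints is at most this length. By convexity the same holds for $m$. ∎

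## 4 RATES OF CONVERGENCE

Assume that (1) holds near the limit $\bar x$, with $q\in(0,1]$. Only finitely many centers lie outside that neighbourhood. After enlarging $\kappa$, we therefore have $\kappa\ge1$ and
$$R_j\le\kappa\rho_j^q\qquad\text{for all }j. \tag{23}$$
If (1) holds on all of $C$ with $\kappa\ge1$, no enlargement is needed. Since $\rho_j\le2^{-j}\rho_0$, the number $\Gamma=\sup_j\Gamma_j$ is finite.

Constants below may depend on $s,p,q,\kappa$, the smoothness constant $L$, and upper bounds for $\rho_0$ and $R_0$. They do not otherwise depend on $n$, $F$ or $C$.

For $0<\varepsilon\le1/4$, let $J$ be the first index with $\rho_J\le\varepsilon$, so that $J=O(\log(1/\varepsilon))$. Let $N(\varepsilon)$ be the number of subproblems (4) solved in stages $0,\dots,J-1$. For $p\in(1,3]$, put
$$\gamma=\frac2{3p-1}\in[\tfrac14,1).$$

**Proposition 4.1.** *Let (23) hold and let $M\ge1$. Suppose that, in stages $j<J$, every trial with $M\lambda h^{p-1}\le1$ is accepted. Then the number of trials in these stages is*
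$$O\Big(\sum_{j<J}\big(M\rho_j^{\,pq-1}\big)^\gamma+\log(M/\varepsilon)\Big),$$
*with a constant independent of $M$.*

*Proof.* Put
$$B_j=M(\kappa\rho_j^q)^{p-1},\qquad Q_j=4M\kappa^p\rho_j^{\,pq-1}.$$
The sequence $B_j$ is nonincreasing. By Lemma 3.1(b), a rejection in stage $j$ leaves $\lambda>1/(2B_j)$. Hence, throughout these stages,
$$\lambda\ge\lambda_{\min}:=\min\{\rho_0^{-s},1/(2B_0)\}.$$

Call an accepted trial of stage $j$ *small* if $\lambda\le1/(2B_j)$. By the preceding observations, the parameters of the small trials form a nondecreasing sequence in $[\lambda_{\min},1/(2B_{J-1})]$. Within a stage, small trials precede all rejections, and their parameter doubles after every two of them. Their total number is therefore at most $2J+O(\log(M/\varepsilon))$.

Fix a stage, drop the subscript $j$ from $B$ and $Q$, and set aside the last accepted trial. Every other accepted trial has $\|v_i\|>\rho_j/2$. By Lemma 3.1(a),
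$$B\lambda_i\le Bc_i\le Q. \tag{24}$$
Divide these trials into *runs*, that is, maximal sequences not interrupted by a rejection. After the first run, form *groups*, each consisting of zero or more runs of length one followed by a longer run. A tail of runs of length one may remain.

In the first run, $\lambda$ doubles after every two trials. In the tail, it is at least halved from one accepted trial to the next. Apart from small trials, these parameters lie in $(1/(2B),Q/B]$. Thus the first run and the tail contain $O(\log(2+Q))$ trials that are not small.

To count the trials in the groups, define
$$g_i=\tau_i(Bc_i)^\gamma=B\lambda_i(Bc_i)^{\gamma-1},\qquad a=\frac{2p}{p-1}.$$
Since $\gamma<1$, inequality (24) gives
$$\sum_ig_i\le\int_0^Qt^{\gamma-1}\,dt=Q^\gamma/\gamma. \tag{25}$$

In a given group, let $l$ be the second trial of its longer run. For $i<l$ in the group, $\lambda_i\ge2^{l-1-i}\lambda_l$ and $c_i\le c_l$. For $i>l$ in the group, $\lambda_i\ge2^{(i-l)/2}\lambda_l$ and
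$$c_i\le c_l+4\lambda_i\le4c_l\lambda_i/\lambda_l .$$
As $\gamma\ge1/4$, in both cases $g_i\ge2^{|i-l|/8-2}g_l$. Hence the sum of $g_i^{-a}$ over the group is $O(g_l^{-a})$.

Put $\Delta_l=(d_{l-1}+d_l)/(\kappa\rho_j^q)$. The trial just before the accepted trial $l-1$ was rejected, so Lemma 3.3 gives
$$1<2M\lambda_lh^{p-1}\le18\,Bc_l\,\tau_l^p\Delta_l^{p-1}=18\,g_l^p(Bc_l)^{1-p\gamma}\Delta_l^{p-1}.$$
Since $1-p\gamma=\gamma(p-1)/2$, it follows that $g_l^{-a}=O(Q^\gamma\Delta_l^2)$. The pairs $\{l-1,l\}$ of different groups are disjoint, so $\sum\Delta_l^2\le8/3$ by Lemma 3.1(a). Now $1\le g_i+g_i^{-a}$ and (25) show that the groups contain $O(Q^\gamma)$ accepted trials.

Summing over the stages bounds the total number $k$ of accepted trials as claimed. Finally, $\lambda\rho_j^s$ starts at $1$, is at most doubled by an acceptance, and is halved by a rejection. If there are $r$ rejections, then $\lambda_{\min}\le2^{k-r}\varepsilon^{-s}$. Thus $r\le k+O(\log(M/\varepsilon))$. ∎

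We next show that the same rule produces superlinear convergence.

**Proposition 4.2.** *Let (23) hold, and suppose that every trial with $M\lambda h^{p-1}\le1$ is accepted, where $M\ge1$ is now regarded as a constant. Let*
$$1-q<s\le q(p-1).$$
*Then there is a constant $\bar\rho>0$ such that every stage with $\rho_j\le\bar\rho$ ends at its first accepted trial and satisfies*
$$\rho_{j+1}=O(\rho_j^{\,q+s}),\qquad\|z^j-\bar x\|=O(\rho_j^q). \tag{26}$$
*The stages $j<J$ contain $O(\log\log(1/\varepsilon))$ trials. If $s<q(p-1)$, then $\bar\rho$ can be chosen so that the first trial of every stage with $\rho_j\le\bar\rho$ has $M\lambda h^{p-1}\le1$.*

*Proof.* Let $H=\lambda\rho_j^s$ and $\zeta=q(p-1)-s\ge0$. By Lemma 3.1(b),
$$M\lambda h^{p-1}\le M\kappa^{p-1}H\rho_j^\zeta. \tag{27}$$
Only rejections decrease $H$. Hence
$$H\ge H_{\min}:=\min\{1,(2M\kappa^{p-1}\rho_0^\zeta)^{-1}\}.$$
By Lemma 3.1(a), the first accepted trial of stage $j$ has
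$$\|v\|\le2R_j/\lambda\le(2\kappa/H_{\min})\,\rho_j^{\,q+s}.$$
Since $q+s>1$, this trial ends the stage once $\rho_j$ is at most some constant $\rho'$. In such a stage, $\|z^{j+1}-z^j\|=d_1\le2R_j$. Summing these inequalities completes the proof of (26).

Let $j'$ be the first index with $\rho_{j'}\le\rho'$. By Proposition 4.1, the number of trials before stage $j'$ is bounded by a constant. So is the value $H'$ of $H$ at the start of that stage. From then on $H$ is doubled once per stage. Since $H\ge H_{\min}$, stages $j',\dots,j$ contain at most $j-j'+O(1)$ rejections. The trial count now follows from (26).

If $\zeta>0$, choose $\rho'$ so small that also $\rho_{j+1}\le2^{-2/\zeta}\rho_j$ for $j\ge j'$. Then $H\le H'(\rho'/\rho_j)^{\zeta/2}$ in stage $j\ge j'$. The right-hand side of (27) is thus $O(\rho_j^{\zeta/2})$, which proves the last assertion. ∎

We can now state the main results. In the first, each trial is a single affine subproblem.

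**Theorem 4.3.** *Consider the basic variant, and let (1) hold near $\bar x$ with $q\in(0,1]$.*

*(a) Let $F'$ be locally Hölder continuous with exponent $p-1\in(0,1]$. For every $s\ge0$,*
$$N(\varepsilon)=O\big(\varepsilon^{-2(1-pq)/(3p-1)}\big)\ \text{ if }pq<1,\qquad N(\varepsilon)=O(\log(1/\varepsilon))\ \text{ if }pq\ge1 .$$

*(b) If in addition $1-q<s\le q(p-1)$, then (26) holds for large $j$ and $N(\varepsilon)=O(\log\log(1/\varepsilon))$. If the second inequality is strict, only finitely many trials are rejected.*

*(c) If $F'$ is merely continuous, $q=1$ and $s=0$, then $\rho_{j+1}/\rho_j\to0$. The first $j$ stages solve at most $2j+k_0$ subproblems, where $k_0$ depends on the problem but not on $j$.*

*Proof.* In (a) and (b) we may take $\omega(t)=Lt^{p-1}$. By (22), Propositions 4.1 and 4.2 apply with $M=\max\{1,4\Gamma L\}$. We have $\rho_{J-1}>\varepsilon$ and $\rho_{j+1}\le\rho_j/2$. The sum in Proposition 4.1 is therefore $O(\varepsilon^{-\gamma(1-pq)})$ if $pq<1$, and $O(J)$ otherwise.

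For (c), let $b_j=1/(2\Gamma\omega(2R_j))\in(0,\infty]$, so that $b_j\to\infty$. Let $\lambda^{(j)}$ be the first parameter of stage $j$. By (22), every parameter in that stage is at least $\min\{\lambda^{(j)},b_j/2\}$. Thus $\lambda^{(j+1)}\ge\min\{2\lambda^{(j)},b_j\}$, and the parameters tend to infinity.

The first accepted trial of stage $j$ has $\|v\|\le2\kappa\rho_j/\lambda=o(\rho_j)$, so for large $j$ it ends the stage. From then on $\lambda$ is doubled once per stage. As $\lambda$ is bounded away from zero, the number of rejections exceeds the number of stages by at most a constant. ∎

The choice $s=1-1/p$ satisfies both inequalities in (b) strictly for every $q>1/p$. The method then eventually performs ordinary regularized Josephy-Newton steps with unit stepsize. For $p=2$ and $q=s=1$, the residuals $\rho_j$ converge quadratically.

**Theorem 4.4.** *Consider the full variant. Let $F''$ be locally Lipschitz, and let (1) hold near $\bar x$ with $q\in(0,1]$.*

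*(a) If $q\le1/3$, then for every $s\ge0$,*
$$N(\varepsilon)=O\big(\varepsilon^{-(1-3q)/4}\log^3(1/\varepsilon)\big).$$

*(b) If $q>1/3$ and $s=2/3$, or more generally if $1-q<s<2q$, then (26) holds for large $j$ and $N(\varepsilon)=O(\log\log(1/\varepsilon))$. Eventually each stage consists of one accepted trial with a bounded number of subproblems.*

*Proof.* Choose $L\ge1$ so that $F''$ is $L$-Lipschitz and $\|F'\|\le L/2$ on $\Omega$. If $\lambda L\ge1$, the ball in Proposition 2.2 has radius at most $2$. Otherwise $K<5$, only depths $\ell\le2$ are used, and the radius is at most $1+25D$. In both cases the ball lies in $\Omega$. By Proposition 2.2 and (21), an available depth $\ell\ge1$ passes the test whenever
$$\Gamma A\lambda Lh^2\le1. \tag{28}$$

We first bound $\lambda$ in stages $j<J$. An accepted trial that does not end its stage has $\lambda\le4D/\varepsilon$, by Lemma 3.1(a). Hence a doubling within a stage leaves $\lambda\le8D/\varepsilon$. The changes of stage multiply $\lambda$ by at most $2^J(\rho_0/\varepsilon)^s$ in total. Consequently,
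$$\log K=O(\log(1/\varepsilon)), \tag{29}$$
and each trial solves $O((\log\log(1/\varepsilon))^2)$ subproblems.

For (a), use (28) at the greatest available depth. By (29), Proposition 4.1 applies with $p=3$ and $M=O(\log^7(1/\varepsilon))$. The number of trials is then $O(\varepsilon^{-(1-3q)/4}\log^{11/4}(1/\varepsilon))$, and (a) follows.

For (b), fix $\ell\ge1$ so large that, with $\iota=3\cdot2^{-\ell-1}$ and $p=1+2/(1+\iota)$, we have $s<q(p-1)$. At depth $\min\{\ell,\lceil\log_2\log_2K\rceil\}$ we have $A=O(K^\iota)=O(1+\lambda^\iota)$. Since $h\le D$,
$$A\lambda h^2=O\big(\lambda h^{p-1}+(\lambda h^{p-1})^{1+\iota}\big).$$
By (28), there is a constant $M$ such that every trial with $M\lambda h^{p-1}\le1$ is accepted at depth at most $\ell$.

Proposition 4.2 now gives (26). It also shows that each stage with $\rho_j\le\bar\rho$ consists of one trial with at most $(\ell+1)^2$ subproblems. The earlier stages solve a bounded number of subproblems, by Proposition 4.1 and (29) with $\varepsilon=\min\{\bar\rho,1/4\}$. ∎

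## 5 LOWER BOUNDS

Consider deterministic methods that know $C$ and $\varepsilon$, evaluate $F$ and $F'$ at points of their choice, and must return $x$ with $\operatorname{dist}(0,T(x))\le\varepsilon$. Algorithm 1 uses at most two evaluations per subproblem.

We adapt two known kinds of hard instance: a nonexpansive chain, in the spirit of the lower bound in [7], and the quartic chain of [12]. A small regularization supplies the error bound.

**Theorem 5.1.** *Let $p\in(1,2]\cup\{3\}$ and $0<q<1/p$. For every such method and all small $\varepsilon$, there is a solvable monotone problem, of dimension depending on $\varepsilon$, with the following properties.*

- *The set $C$ is a ball of radius at most $1$ about $x^0=0$, and $\|F(0)\|\le1$.*
- *The bound (1) holds on all of $C$ with $\kappa=1$.*
- *The smoothness assumption of Theorem 4.3(a) (for $p\le2$) or Theorem 4.4 (for $p=3$) holds with an absolute constant $L$.*
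- *The method needs at least a constant multiple of $\varepsilon^{-2(1-pq)/(3p-1)}$ evaluations.*

*For $p=3$, one can instead take $F$ to be the gradient of a convex quartic polynomial, with the lower bound replaced by a constant multiple of $\varepsilon^{-(1-3q)/5}$.*

*Proof.* Let $R=\varepsilon^q/4$, and let $G$ be a smooth monotone mapping with a zero of norm at most $R$. Put
$$F(x)=G(x)+(\varepsilon/R)x,\qquad C=\{x\mid\|x\|\le3R\}.$$
By the monotonicity of $G$, the zero $\bar x$ of $F$ has norm at most $R$. It is the only solution of the variational inequality. For $v\in T(x)$, strong monotonicity gives
$$\|x-\bar x\|\le\min\{4R,R\|v\|/\varepsilon\}\le\|v\|^q .$$
If $\|v\|\le\varepsilon$, then $\|x\|\le2R$. Hence $v=F(x)$, and
$$\|G(x)\|\le3\varepsilon. \tag{30}$$

Let $a_1,\dots,a_m$ be orthonormal vectors in $\Re^{2m}$, and put $b=\sum_ia_i$. Fix a smooth function $\varphi$ with $0\le\varphi'\le1$, $\varphi(r)=0$ for $r\le1/2$, and $\varphi(r)=r-1$ for $r\ge2$. Note that $r-\varphi(r)\le1$ for all $r$. With $t=R/(2m^{3/2})$, define
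$$G(x)=t^{p-1}\Big(x-2mt\,a_1-\sum_{i<m}t\,\varphi(\langle a_i,x\rangle/t)\,a_{i+1}\Big).$$
The expression in parentheses is the identity minus a nonexpansive mapping, so $G$ is monotone. It vanishes at $t\sum_i(2m+1-i)a_i$, whose norm is at most $R$.

We have $\|G(0)\|\le1$, $\|G'\|\le2$, and
$$\|G'(x)-G'(y)\|\le t^{p-1}\min\{1,\|\varphi''\|_\infty\|x-y\|/t\}.$$
This gives the required Hölder bound for $p\le2$. For $p=3$, $G''$ is Lipschitz with constant $\|\varphi'''\|_\infty$. If $\langle a_m,x\rangle=0$, then $\langle G(x),b\rangle\le-mt^p$, and so
$$\|G(x)\|\ge t^p\sqrt m=(R/2)^pm^{-(3p-1)/2}. \tag{31}$$

Suppose that the method makes fewer than $m$ evaluations, and regard its output as one more query. After its $k$th query, choose $a_k$ orthogonal to the first $k$ query points and to $a_1,\dots,a_{k-1}$. Choose any remaining $a_i$ orthogonal to all queries. The values of $G$ and $G'$ at the $k$th query depend only on $a_1,\dots,a_k$, so the answers are consistent with the final mapping. The output is orthogonal to $a_m$. Thus (30) contradicts (31) whenever
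$$m^{(3p-1)/2}<\varepsilon^{pq-1}/(3\cdot8^p).$$

For the last assertion, put $t=R/m^{3/2}$ and $a_{m+1}=0$, and let $G$ be the gradient of
$$\tfrac14\sum_{i\le m}\langle a_i-a_{i+1},x\rangle^4-t^3\langle a_1,x\rangle .$$
It vanishes at $t\sum_i(m+1-i)a_i$, whose norm is at most $R$. Since $\sum_i\langle a_i-a_{i+1},x\rangle^2\le4\|x\|^2$, its derivatives are bounded on bounded sets independently of $m$. The same choice of the $a_k$ is consistent. If $\langle a_m,x\rangle=0$, then $\langle G(x),b\rangle=-t^3$, so $\|G(x)\|\ge R^3m^{-5}$. This contradicts (30) whenever $m^5<\varepsilon^{3q-1}/192$. ∎

Theorem 5.1 concerns bounds that are uniform over a class of problems of unrestricted dimension. It does not exclude faster asymptotic convergence on an individual problem.

## 6 CONCLUDING REMARKS

One acceptance test for Josephy-Newton steps gives global convergence for monotone variational inequalities and, under a Hölder error bound, fast convergence to possibly nonisolated solutions. When $F''$ is locally Lipschitz, the full variant is superlinear for every $q>1/3$. For $q<1/3$, no deterministic method using $F$ and $F'$ has even a linear rate uniformly in the dimension. At $q=1/3$ we have only the upper bound $O(\log^3(1/\varepsilon))$.

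Two restrictions deserve further study. Lemma 2.1 uses monotonicity on a full neighbourhood of each iterate, so the proof does not cover mappings that are monotone only on $C$, such as general Karush-Kuhn-Tucker mappings. Also, our search is in the proximal parameter. We do not know whether a linesearch along a single Josephy-Newton direction can attain the same rates.
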